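\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lr}[2]{\mathtt{letrec}~#1~\mathtt{in}~#2}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\env}{\mathit{env}}
\newcommand{\FA}{\mathit{FA}}
\newcommand{\LA}{\mathit{LA}}
\newcommand{\Fix}{\mathit{Fix}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\LU}{\textsc{LetrecUnify}}

\title{Nominal Unification with Recursive Let and Environment Variables is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nominal unification with a recursive let is shown to be undecidable once variables may stand for parts of letrec-environments. This holds already for one equation between two linear expressions whose only variables are two environment variables. If expression variables are permitted, two occurrences of a single environment variable suffice. Both occurrence bounds are optimal: unification is decidable with at most one occurrence of an environment variable, and with at most three if there are no expression variables. We also show that the problem is NP-complete if one side is linear and shares no variable with the other.
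\end{abstract}
Keywords: Nominal unification, recursive let, environment variables, undecidability, Hilbert's tenth problem, finite groups

\section{Introduction}

Nominal unification \cite{UPG} solves equations between expressions with binders up to $\alpha$-equivalence. It is decidable in polynomial time \cite{CF}, whereas second-order unification is undecidable \cite{Goldfarb}, even with very few variables \cite{LV}. Schmidt-Schau{\ss}, Kutsia, Levy and Villaret \cite{SKLV} added a recursive let with unordered bindings, and proved that unification is then NP-complete.

Their aim was to compute overlaps between reduction rules and program transformations of call-by-need calculi. Such rules speak about environments of unknown size, as in
\[
\lr{E_1}{(\lr{E_2}{X})}\ \to\ \lr{E_1;E_2}{X}.
\]
The application therefore needs \emph{environment variables} $E$ besides the expression variables $X$. Matching with environment variables is NP-complete \cite{SKLV}. Unification was left open there, and again in the journal version \cite{SKLVK}.

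The closest earlier work is by Schmidt-Schau{\ss} and Kutz \cite{SK}. They obtain NP-completeness when every expression variable and every environment variable occurs at most once, and they sketch an extension to repeated expression variables over garbage-free expressions. Schmidt-Schau{\ss} and Sabel \cite{SS} unify expressions with environment variables under occurrence restrictions, but with respect to syntactic equality instead of $\alpha$-equivalence.

We show that no algorithm exists for the general problem, and we determine how many occurrences of environment variables can be permitted. The cause of undecidability is that a repeated environment variable compares an environment with a renamed copy of itself. If the two copies are extended by different bindings, the environment has to record the iterates of the renaming. Nesting two such comparisons iterates an iterate, and this encodes Diophantine equations. If the copies are extended by the same bindings, the renaming is an automorphism. Two automorphisms can force the environment to contain the Cayley graph of a finite group, and both can be demanded by one fixpoint equation $X\doteq\pi\cdot X$ of the kind studied in \cite{SKLV}.

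\emph{Results}: Unification is undecidable for one equation whose only variables are two environment variables, each occurring once on each side (Theorem~\ref{thm:linear}). It is undecidable for a single environment variable with four occurrences and no other variable, also over garbage-free expressions, and for a single environment variable with two occurrences plus one expression variable (Theorem~\ref{thm:single}). For a fixed bound $k$ on the total number of occurrences of environment variables, unification is decidable iff $k\le1$; without expression variables it is decidable iff $k\le 3$ (Theorem~\ref{thm:class}). Unifying an arbitrary expression with a variable-disjoint linear one is NP-complete (Theorem~\ref{thm:np}). Finally, confluence is undecidable for terminating systems of two rules with environment variables (Corollary~\ref{cor:confl}).

\section{The Ground Language and Environment Variables}

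We use the language of \cite{SKLV}. Ground expressions over an infinite set of atoms are given by
\[
e ::= a \mid \lambda a.e \mid (f~e_1\ldots e_n) \mid (\lr{\env}{e}).
\]
An environment $\env$ is a finite, possibly empty set of bindings $a.e$ with pairwise distinct binders $a$. The set of its binders is $\LA(\env)$, and $\env(a)$ is the right-hand side of $a$. The scope of the binders consists of all right-hand sides and the body. The set of free atoms of $e$ is $\FA(e)$. A ground expression is \emph{garbage-free} if in each of its letrecs every binding is reachable from the body.

The signature contains a constant $0$ and a binary symbol. Tuples $\tup{e_1,\ldots,e_n}$ are lists built from these two symbols.

A permutation $\pi$ moves a finite set $\dom(\pi)$ of atoms, and it acts on free and bound atoms alike. We write $\sim$ for $\alpha$-equivalence, and $\env\sim\env'$ if the environments have the same binders and $\env(a)\sim\env'(a)$ for all of them. Permutations that agree on $\FA(e)$ map $e$ to $\alpha$-equivalent expressions. We call $e$ and $e'$ \emph{similar} if $\pi\cdot e\sim e'$ for some $\pi$.

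We need two standard descriptions of $\sim$ (cf.\ \cite[Sect.~3.1]{SKLVK}). Let $T=(\lr{\env}{r})$ and $T'=(\lr{\env'}{r'})$. Then $\pi\cdot T\sim T'$ holds iff there is a permutation $\theta$ with
\[
\theta\cdot\env\sim\env',\qquad \theta\cdot r\sim r',\qquad \theta(a)=\pi(a)\ \text{ for all } a\in\FA(T).
\]
We call $\theta$ a \emph{witness}. In this situation $\FA(T')=\pi(\FA(T))$. A permutation $\theta$ with $\theta\cdot\env\sim\env$ is an \emph{automorphism} of $\env$.

For the second description, view expressions as trees in which a binding $a.e$ is a node with the single child $e$. Then $e\sim e'$ iff there is a \emph{correspondence} between the trees. This is an isomorphism that preserves constructors and argument order but may reorder bindings. It must map every free atom occurrence to a free occurrence of the same atom, and every bound occurrence to one that is bound by the image of its binder. Corresponding subexpressions are similar.

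\begin{definition}
In the extended language, an expression may also be a suspension $\pi\cdot X$ of an expression variable, and environments may contain suspensions $\pi\cdot E$ of environment variables. The identity permutation is omitted. An expression is \emph{linear} if no variable occurs twice in it.

A \emph{unification problem} consists of a finite set $\Gamma$ of equations $s\doteq t$ and a finite set of freshness constraints $a\#X$. A \emph{solution} $\sigma$ maps expression variables to ground expressions and environment variables to ground environments, such that the binders of every letrec in the instantiated equations are distinct, $s\sigma\sim t\sigma$ for all equations, and $a\notin\FA(X\sigma)$ for all constraints.
\end{definition}

As usual in nominal unification, instantiation may capture atoms. A node of $s\sigma$ is \emph{explicit} if it comes from $s$ and not from the value of a variable. We often use that an explicit binder cannot belong to $\LA(E\sigma)$ if it stands next to $E$ in some environment.

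The following published results will be used.
\begin{description}
\item[(U)] \cite{SKLV,SKLVK} For a problem without environment variables, \LU\ computes a finite complete set of unifiers. A unifier consists of a substitution $\mu$ and a satisfiable set of constraints $a\#Z$ and $Z\in\Fix(\pi)$ on variables not instantiated by $\mu$, where $\Fix(\pi)=\{e\mid\pi\cdot e\sim e\}$. Up to $\sim$, the solutions are exactly the substitutions $\mu\rho$ where $\rho$ is ground and satisfies the constraints. Matching, where one side is ground, is NP-hard.
\item[(M)] \cite{Mat} Solvability in positive integers of finite systems of constraints $x=1$, $x+y=z$ and $xy=z$ is $\Sigma_1$-complete.
\item[(S)] \cite{Slob} It is undecidable, for group words $r_1,\ldots,r_m,w$, whether the generators can be assigned values in some finite group such that all $r_i$ evaluate to $1$ and $w$ does not.
\item[(BL)] \cite{Belt,Lip78} The existential theory of the integers with $0$, $1$, addition, order and divisibility is decidable.
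\end{description}

\section{Undecidability for Two Linear Expressions}

We first explain how a solution represents numbers.

\begin{example}
The equation
\[
\lr{c.\tup{u};\,u.0;\,E}{0}\ \doteq\ \lr{c.\tup{w};\,w.0;\,E}{0}
\]
has a solution for every $k\ge1$: instantiate $E$ by the bindings $c_i.\tup{u_i}$ and $u_i.0$ for $0<i<k$. A witness is $\theta=(c~c_1\ldots c_{k-1})(u~u_1\ldots u_{k-1}~w)$. The left binding of $c$ reaches the right binding of $c$ after $k$ applications of $\theta$, and meanwhile $u$ is carried to $\theta^k(u)=w$.
\end{example}

\begin{lemma}\label{lem:track}
Let $(B;\env)$ and $(B';\env)$ be ground environments with $\theta\cdot(B;\env)\sim(B';\env)$, and let $a\in\LA(B)$. Then there is $k\ge1$ such that $\theta^i(a)\in\LA(\env)$ for $0<i<k$ and $\theta^k(a)\in\LA(B')$. Moreover,
\[
\env(\theta^i(a))\sim\theta^i\cdot B(a)\quad(0<i<k),\qquad B'(\theta^k(a))\sim\theta^k\cdot B(a).
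\]
\end{lemma}
\begin{proof}
Since $\theta$ has finite order and $a\notin\LA(\env)$, there is a least $k\ge1$ with $\theta^k(a)\notin\LA(\env)$. The atom $\theta^{k-1}(a)$ is a binder of $(B;\env)$, so $\theta^k(a)$ is a binder of $(B';\env)$, and hence of $B'$. The equivalences follow by induction on $i$. \qed
\end{proof}

We call $a,\theta(a),\ldots,\theta^k(a)$ the \emph{track} of $a$, and $k$ its \emph{length}. The lengths of tracks will be the unknowns of the following arithmetical problem.

\begin{definition}
An \emph{lcm-system} has unknowns ranging over the positive integers, one of which is distinguished and called $n$. It is a finite set of constraints of the forms
\[
x=1,\qquad y\mid x,\qquad x+y=z,\qquad z=\lcm(n,y)>n .
\]
\end{definition}

All lcm-constraints share the argument $n$. This is why two environment variables will be enough. The next proof adapts known devices: the use of $\lcm(n,n+1)$ goes back to Robinson \cite{Rob}, and the definition of bounded products by divisibility to Kosovskii and Lipshitz (see \cite{Lip81}, and \cite{WE} for a recent use with a large parameter).

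\begin{lemma}\label{lem:lcm}
Solvability of lcm-systems is $\Sigma_1$-complete.
\end{lemma}
\begin{proof}
Take a system as in (M), and let $n$ be a new unknown. Sums, positive differences and strict inequalities can be expressed with auxiliary unknowns. Let $M(y,z)$ abbreviate
\[
z+n=\lcm(n,y+1)>n,\qquad (y+1)\mid k,\qquad n\mid(k+1),
\]
with a new unknown $k$. Such a $k$ exists iff $\gcd(n,y+1)=1$. Thus $M(y,z)$ says that $\gcd(n,y+1)=1$ and $z=ny$. Using new unknowns $N,y',y''$, replace every constraint $xy=z$ by
\[
x,y,z<n,\quad M(n,N),\quad M(y,y'),\quad M(y',y''),\quad (N-x)\mid(y''-z).
\]
These constraints imply $N=n^2$ and $y''=n^2y$, so $n^2-x$ divides $xy-z$. Both $xy$ and $z$ are positive and smaller than $n^2-x$, hence $xy=z$. Conversely, a solution of the original system extends to the new one if we take for $n$ a prime that exceeds all values by at least $2$. \qed
\end{proof}

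\begin{theorem}\label{thm:linear}
Solvability of one equation $s\doteq t$ is $\Sigma_1$-complete, and hence undecidable, even if the only variables are two environment variables, each of which occurs once in $s$ and once in $t$. No abstractions, permutations or freshness constraints are needed.
\end{theorem}
\begin{proof}
Solvability is semi-decidable, since $\sim$ is decidable. We translate an lcm-system $\Phi$ into an equation.

\emph{The equation.} We use the following pairwise distinct atoms.
\begin{itemize}
\item An atom $c_x$ for every unknown $x$.
\item Atoms $u_C,v_C,w_C$ for every sum or lcm-constraint $C$.
\item An atom $g_C$ for every lcm-constraint $C$, and an atom $d_y$ for every unknown $y$ such that $\lcm(n,y)$ occurs in $\Phi$.
\item An atom $\bar q$ for every $q\in P$. Here $P$ consists of the atoms $c_y$ and $u_C$ for all constraints $C$ of the form $z=\lcm(n,y)>n$.
\end{itemize}
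The constraints give rise to \emph{demands} $x\colon p\mapsto q$, which are meant to say $\theta^x(p)=q$:
\[
\begin{array}{l@{\qquad}l}
y\mid x & x\colon c_y\mapsto c_y\\[1mm]
C\colon\ x+y=z & x\colon u_C\mapsto v_C,\quad y\colon v_C\mapsto w_C,\quad z\colon u_C\mapsto w_C\\[1mm]
C\colon\ z=\lcm(n,y)>n & n\colon d_y\mapsto c_y,\quad n\colon v_C\mapsto w_C,\quad z\colon u_C\mapsto w_C .
\end{array}
\]
Choose pairwise distinct atom-free expressions $\tau_x$ and $\tau_C$ as tags. With $C$ ranging over the constraints $z=\lcm(n,y)>n$, let
\begin{align*}
T&=\lr{\{g_C.\tup{\tau_C,c_y,u_C}\}_C;\ \{\bar q.0\}_{q\in P};\ F}{0},\\
T'&=\lr{\{g_C.\tup{\tau_C,d_y,v_C}\}_C;\ \{q.0\}_{q\in P};\ F}{0}.
\end{align*}
If $p_1\mapsto q_1,\ldots,p_l\mapsto q_l$ are the demands for $x$, let $L_x=\tup{\tau_x,p_1,\ldots,p_l}$ and $R_x=\tup{\tau_x,q_1,\ldots,q_l}$. For $x=n$, append $T$ to $L_n$ and $T'$ to $R_n$ as a last component. Let $r$ be the tuple of all atoms $\bar q$ and of all $c_x$ such that $x=1$ is in $\Phi$. With $C$ now ranging over the sum and lcm-constraints, the equation is
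\begin{multline*}
\lr{\{c_x.L_x\}_x;\ \{u_C.0\}_C;\ E}{r}\\
\doteq\ \lr{\{c_x.R_x\}_x;\ \{w_C.0\}_C;\ E}{r}.
\end{multline*}

\emph{A solution of the equation yields a solution of $\Phi$.} Let $\sigma$ be a solution with witness $\theta$, and let $k_x$ be the length of the track of $c_x$. Because of the tags, this track ends in $c_x$. So the $\theta$-cycle of $c_x$ has length exactly $k_x$, and $\theta^{k_x}\cdot L_x\sigma\sim R_x\sigma$. Therefore $\theta^{k_x}(p)=q$ for every demand $x\colon p\mapsto q$. Also, $\theta$ fixes the atoms of $r$. It follows that the numbers $k_x$ satisfy all constraints $x=1$ and $y\mid x$.

For the other constraints we need that a track cannot carry an atom back to $u_C$:
\begin{equation}\label{eq:noreturn}
\theta^j(p)\ne u_C\qquad\text{for all } p\in\FA(L_x\sigma) \text{ and } 1\le j\le k_x .
\end{equation}
Indeed, by Lemma~\ref{lem:track}, $p'=\theta^{j-1}(p)$ is free in a right-hand side of the left environment. If $p'$ is a binder of that environment, then $\theta(p')$ is a binder of the right environment. But $u_C$ is not, since it is not explicit there and does not belong to $\LA(E\sigma)$. If $p'$ is not a binder of the left environment, then $\theta(p')=p'\ne u_C$.

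Let $C$ be $x+y=z$. The demands give $\theta^{k_x+k_y}(u_C)=w_C=\theta^{k_z}(u_C)$. By \eqref{eq:noreturn}, $\theta^j(u_C)\ne u_C$ for $1\le j\le\max(k_x+k_y,k_z)$. Hence $k_x+k_y=k_z$.

Let $C$ be $z=\lcm(n,y)>n$, and put $\pi=\theta^{k_n}$. The last components of $L_n$ and $R_n$ give $\pi\cdot T\sigma\sim T'\sigma$. Let $\eta$ be a witness for this, and let $m\ge1$ be the length of the $\eta$-track of $g_C$. By the tags, it ends in $g_C$. For $q\in\{c_y,u_C\}$ and $0\le i\le m$ we claim:
\begin{equation}\label{eq:free}
\begin{array}{l}
\eta^i(q)=\pi^i(q),\ \text{and this atom is free in $T\sigma$ if $i<m$,}\\
\text{and free in $T'\sigma$ if $i>0$.}
\end{array}
\end{equation}
The atom $q$ is an explicit binder of $T'$, so it is not in $\LA(F\sigma)$. It is not an explicit binder of $T$, and it occurs in the binding of $g_C$. This proves the case $i=0$. Assume the claim for $i-1<m$. Since $\eta$ agrees with $\pi$ on $\FA(T\sigma)$, the atom $p=\eta^i(q)$ equals $\pi^i(q)$ and is free in $T'\sigma$. Thus $p$ is neither in $\LA(F\sigma)$ nor one of the atoms $g_{C'}$. It is not a barred atom either, because those are fixed by $\theta$, while $p$ lies on the $\theta$-cycle of $q$. So $p$ is not a binder of $T\sigma$. If $i<m$, then $p$ occurs in the binding of $\eta^i(g_C)$, and is therefore free in $T\sigma$. This proves \eqref{eq:free}.

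At the end of the track we obtain $\pi^m(c_y)=d_y$ and $\pi^m(u_C)=v_C$. The demands for $n$ then give $\pi^{m+1}(c_y)=c_y$ and $\pi^{m+1}(u_C)=w_C$. Since $c_y$ is bound in $T'\sigma$, \eqref{eq:free} shows $\pi^i(c_y)\neq c_y$ for $1\le i\le m$. Consequently
\[
(m+1)k_n=\lcm(k_n,k_y)>k_n .
\]
All atoms $\pi^i(u_C)$ with $0\le i\le m$ are free in $L_n\sigma$, and $u_C$ is free in $L_z\sigma$. By \eqref{eq:noreturn}, $\theta^j(u_C)\ne u_C$ for $1\le j\le\max((m+1)k_n,k_z)$. Since $\theta^{(m+1)k_n}(u_C)=w_C=\theta^{k_z}(u_C)$, we get $k_z=(m+1)k_n$, as required.

\emph{A solution of $\Phi$ yields a solution of the equation.} Let $k_x$ be the value of $x$. We define $\theta$ by the following disjoint cycles, whose remaining positions are filled with fresh atoms.
\begin{itemize}
\item For every unknown $y$ there is a cycle of length $k_y$ through $c_y$. If $d_y$ exists, it is placed at $\theta^{-k_n}(c_y)$. This position differs from that of $c_y$, since $\lcm(k_n,k_y)>k_n$.
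\item For every sum or lcm-constraint $C$ with result $z$ there is a cycle with positions $0,\ldots,k_z$, with $u_C$ at position $0$ and $w_C$ at position $k_z$. The atom $v_C$ is at position $k_x$ if $C$ is $x+y=z$, and at position $k_z-k_n$ otherwise.
\end{itemize}
Then all demands hold. Put $\pi=\theta^{k_n}$.

For each constraint $C\colon z=\lcm(n,y)>n$, let $m_C=k_z/k_n-1$. Let $F\sigma$ consist of the bindings $g_C^i.\tup{\tau_C,\pi^i(c_y),\pi^i(u_C)}$ for $0<i<m_C$, with fresh atoms $g_C^i$. Define $\eta$ as the cycle $(g_C~g_C^1\ldots g_C^{m_C-1})$ on these atoms, by $\eta(\bar q)=q$ for $q\in P$, and as $\pi$ on $\FA(T\sigma)$. The images of the free atoms are the atoms $\pi^i(c_y)$ and $\pi^i(u_C)$ for $1\le i\le m_C$. None of them is in $P$, since $0<ik_n<k_z=\lcm(k_n,k_y)$. So $\eta$ is injective and extends to a permutation. As $\pi^{m_C}(c_y)=d_y$ and $\pi^{m_C}(u_C)=v_C$, it is a witness for $\pi\cdot T\sigma\sim T'\sigma$. Hence $\theta^{k_x}\cdot L_x\sigma\sim R_x\sigma$ for all $x$.

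Let $E\sigma$ consist of the bindings $\theta^i(c_x).(\theta^i\cdot L_x\sigma)$ for $0<i<k_x$, and $\theta^i(u_C).0$ for $0<i<k_z$, where $z$ is the result of $C$. Then $\theta$ maps the left environment to the right one up to $\sim$, and it fixes $r$. The only atoms moved by $\theta$ that are not binders on the left are the $w_C$. They are not free on the left: an atom of $\FA(L_x\sigma)$ on the cycle of $C$ has position at most $k_z-k_x$, and it is advanced by less than $k_x$. Thus $\theta$ is a witness. \qed
\end{proof}

\section{Undecidability for a Single Environment Variable}

The solutions above contain garbage, and inner binders shadow outer ones. A second reduction shows that excluding these features does not restore decidability. It also lowers the number of occurrences to two when an expression variable is available.

A \emph{table} consists of finite sets $S\subseteq V$, an element $1\in S$, and a surjective map $*\colon S\times S\to V$ with $1*u=u*1=u$ for all $u\in S$. It is \emph{embeddable} if there is an injection $\varphi$ of $V$ into a finite group with $\varphi(u*v)=\varphi(u)\varphi(v)$ for all $u,v\in S$. The following consequence of (S) is known, and the argument is that of Evans \cite{Evans}. Related extension problems for partial permutations are treated by Bridson and Wilton, and in Steinberg's appendix to their paper \cite{BW}.

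\begin{lemma}\label{lem:table}
Embeddability of tables is undecidable.
\end{lemma}
\begin{proof}
Given $r_1,\ldots,r_m,w$, let $W$ consist of all subwords of these words and of the words $xx^{-1}$ for generators $x$, including the empty word $\varepsilon$. Consider the equivalence relations $\approx$ on $WW$ that satisfy $r_i\approx xx^{-1}\approx\varepsilon\not\approx w$, and for which $[u]*[v]=[uv]$ is well defined on the classes of words in $W$. They define finitely many tables. An assignment as in (S) makes one of them embeddable, namely the one in which $\approx$ is equality of values. Conversely, an embedding maps $[\varepsilon]$ to $1$, and maps $[u]$ for $u\in W$ to the product of the images of its letters. So it yields an assignment as in (S). \qed
\end{proof}

Fix a table with $S=\{s_0,\ldots,s_{k-1}\}$. We may assume that every map $u\mapsto s_i*u$ is injective, since otherwise the table is not embeddable. Take atoms $[i,j,v]$ for $i\in\mathbb Z_k$, $j\in\mathbb Z_3$ and $v\in V$, and identify $v$ with $[0,0,v]$. Let
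\[
B=\{\,u.\tup{u*s_0,\ldots,u*s_{k-1}}\mid u\in S\,\}.
\]
Define two permutations as products of disjoint $3$-cycles:
\begin{align*}
\alpha&=\textstyle\prod_{i\in\mathbb Z_k,\,v\in V}\ \bigl([i,0,v]~~[i,1,v]~~[i,2,v]\bigr),\\
\beta&=\textstyle\prod_{i\in\mathbb Z_k,\,u\in S}\ \bigl([i,0,u]~~[i,1,s_i*u]~~[i+1,2,u]\bigr).
\end{align*}

\begin{lemma}\label{lem:cayley}
The table is embeddable iff some ground environment $\env\supseteq B$ has automorphisms $\hat\alpha$ and $\hat\beta$ that agree with $\alpha$ on $\dom(\alpha)$ and with $\beta$ on $\dom(\beta)$, respectively.
\end{lemma}
\begin{proof}
Suppose that $V$ is embedded in a finite group $G$. We may assume that $S$ generates $G$. Add fresh atoms $[i,j,g]$ for $g\in G\setminus V$, and for all $g\in G$ let
\[
\env([i,j,g])=\tup{[i,j,gs_0],\ldots,[i,j,gs_{k-1}]}.
\]
This environment consists of $3k$ copies of the Cayley graph of $G$, and it contains $B$. Define $\hat\alpha$ and $\hat\beta$ by the same formulas as $\alpha$ and $\beta$, with $u$ and $v$ ranging over $G$. They commute with right multiplication in the last coordinate, so they are automorphisms.

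Conversely, let $\env,\hat\alpha,\hat\beta$ be given. For fixed $u\in S$, all atoms $[i,j,u]$ lie in one orbit of the group generated by $\hat\alpha$ and $\hat\beta$. Moreover, $\hat\beta([i,0,1])=[i,1,s_i]$. Hence for every $u\in S$ there is an automorphism $\theta_u$ with $\theta_u(1)=u$. From $\theta_u\cdot B(1)\sim B(u)$ we get $\theta_u(v)=u*v$ for all $v\in S$.

Let $H$ be the finite group generated by the $\theta_u$, and let $N$ be the stabilizer of the atom $1$ in $H$. Every $\theta\in N$ satisfies $\theta\cdot B(1)\sim B(1)$, and so fixes every $u\in S$. Therefore $\theta_u^{-1}\theta\theta_u\in N$, and $N$ is normal. The map $\theta N\mapsto\theta(1)$ is a bijection from $H/N$ onto the $H$-orbit of $1$. Since $\theta_u\theta_v(1)=u*v$, this orbit contains $V$, and the inverse map is an embedding into $H/N$. \qed
\end{proof}

\begin{theorem}\label{thm:single}
Solvability is undecidable for each of the following classes.
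\begin{enumerate}
\item[(i)] Systems of two equations of the form $\lr{B;E}{r}\doteq\lr{B;E}{r'}$, where $E$ is the only variable, and the bodies and the right-hand sides in $B$ are tuples of atoms. This remains true if all instantiated sides must be closed, garbage-free and without nested binders.
\item[(ii)] Systems $\{X\doteq t,\ X\doteq\pi_0\cdot X\}$, where $\pi_0$ is a fixed permutation of six atoms, and the only variable in $t$ is an environment variable that occurs twice.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we construct a system that is solvable iff the table is embeddable, and then apply Lemma~\ref{lem:table}. Let $r_\alpha$ and $r_\beta$ be tuples that list $\dom(\alpha)$ and $\dom(\beta)$.

(i) Take the equations
\[
\lr{B;E}{r_\gamma}\ \doteq\ \lr{B;E}{\gamma\cdot r_\gamma}\qquad(\gamma\in\{\alpha,\beta\}).
\]
The two witnesses of a solution are automorphisms as in Lemma~\ref{lem:cayley}. Conversely, for an embeddable table, instantiate $E$ by $\env\setminus B$, with $\env$ from the proof of that lemma. All sides are then closed, so $\hat\alpha$ and $\hat\beta$ are witnesses. There are no nested binders. There is no garbage, since each copy of the Cayley graph is strongly connected and each body contains an atom of each copy.

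(ii) Take new atoms $p_i,q_i,z_i$ for $i\in\mathbb Z_3$, and let $\pi_0=(p_0~p_1~p_2)(q_0~q_1~q_2)$. Let $t=\tup{t_\alpha,t_\beta}$, where
\begin{align*}
t_\alpha&=\lr{B;\{q_i.0\}_i;E}{(\lr{\{z_i.\tup{p_i,\alpha^i\cdot r_\alpha}\}_i}{0})},\\
t_\beta&=\lr{B;\{p_i.0\}_i;E}{(\lr{\{z_i.\tup{q_i,\beta^i\cdot r_\beta}\}_i}{0})}.
\end{align*}
Let $\sigma$ be a solution. The $p_i$ are explicit binders next to $E$ in $t_\beta$, so $E\sigma$ does not bind them, and they are free in $t_\alpha\sigma$. A witness $\hat\alpha$ for $\pi_0\cdot t_\alpha\sigma\sim t_\alpha\sigma$ therefore maps $p_0$ to $p_1$. It also fixes the inner letrec up to $\sim$. The right-hand sides of that letrec do not mention its binders, so $\hat\alpha$ permutes them. Hence $\hat\alpha\cdot r_\alpha=\alpha\cdot r_\alpha$. In the same way $t_\beta$ yields $\hat\beta$. Both permutations are automorphisms of the environment obtained from $(B;E\sigma)$ by deleting all bindings with right-hand side $0$. By Lemma~\ref{lem:cayley}, the table is embeddable.

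Conversely, instantiate $E$ as in (i), and $X$ by the resulting instance of $t$. Since $\alpha$ and $\beta$ have order $3$, the permutations $\hat\alpha\pi_0$ and $\hat\beta\pi_0$ are witnesses for the two components of the fixpoint equation. \qed
\end{proof}

\section{Decidable Cases of Unification with Environment Variables}

The first positive result places no restriction on one side of the equation. For the present language it covers both matching and the case in which every variable occurs only once.

\begin{theorem}\label{thm:np}
Solvability of $s\doteq t$ with freshness constraints is NP-complete if $t$ is linear and shares no variable with $s$.
\end{theorem}
\begin{proof}
Hardness follows from (U). For membership it suffices to find a solution of polynomial size, since it can be guessed together with a correspondence. Variables that occur only in freshness constraints can be mapped to $0$.

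Let $\sigma$ be a solution, and fix a correspondence between $s\sigma$ and $t\sigma$. Every non-explicit node of $s\sigma$ is a copy of a node in the value of a variable of $s$. \emph{Mark} a node of such a value if one of its copies corresponds to an explicit node of $t\sigma$. At most $|t|$ nodes are marked. Call a node of $s\sigma$ \emph{kept} if it is explicit or a copy of a marked node. There are at most $|s|(|t|+1)$ kept nodes, and the ancestors of kept nodes are kept.

Now also mark every binding one of whose copies binds a kept atom occurrence. The letrec of this copy is an ancestor of the occurrence, so the kept nodes remain closed under ancestors. Their number remains polynomial, and no further atom occurrence becomes kept.

In the values of the variables of $s$, delete the maximal unmarked subtrees that are bindings, and replace the other maximal unmarked subtrees by $0$. The affected subtrees of $s\sigma$ correspond to subtrees of $t\sigma$ with non-explicit roots. These lie within values of variables of $t$. Each such variable has only one occurrence in the equation, so we can make the same changes in its value. No remaining atom occurrence has lost its binder. Thus the correspondence restricts to the new instances, and no value of an expression variable acquires a new free atom. We have obtained a solution of polynomial size. \qed
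\end{proof}

In the next two theorems we use the following observation. If $E$ is the only environment variable and $N$ is given, it is decidable whether there is a solution in which $E$ has at most $N$ bindings. Replace $E$ by $b_1.X_1;\ldots;b_m.X_m$ with $m\le N$ and new variables $X_i$, check that binders are distinct, and apply (U). Up to renaming of atoms that do not occur in the problem, there are finitely many choices of the $b_i$.

\begin{theorem}\label{thm:one}
Unification is decidable for problems with at most one occurrence of an environment variable. Expression variables and freshness constraints are unrestricted.
\end{theorem}
\begin{proof}
Let the occurrence be in $t_0=(\lr{a_1.s_1;\ldots;a_n.s_n;E}{r})$. A permutation in front of $E$ can be dropped, as $E$ occurs nowhere else. We transform a solution $\sigma$ into one in which the number of bindings of $E\sigma$ has a computable bound.

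\emph{Step 1: bounding $r\sigma$ and the $s_i\sigma$.} Let $U$ be the set of subexpressions of $\Gamma$ that are not suspensions. Define $\cut(e)=0$ if $e$ is neither an atom nor similar to some $u\sigma$ with $u\in U$. Otherwise, $\cut(e)$ is $e$ with $\cut$ applied to its immediate subexpressions. This map commutes with permutations and creates no free atoms. By induction it preserves $\sim$, with the same witnesses. Let $\sigma'$ result from applying $\cut$ to all $X\sigma$ and to the right-hand sides of $E\sigma$. Then $u\sigma'=\cut(u\sigma)$ for all subexpressions $u$ of $\Gamma$, so $\sigma'$ is a solution. We replace $\sigma$ by $\sigma'$.

Let $T=t_0\sigma=(\lr{\env}{r\sigma})$. Every proper subexpression of $T$ is now an atom, or $0$, or similar to some $u\sigma$ with $u\in U$. Similar expressions have equal size, so $u\ne t_0$, and each $u$ is used at most once along a branch. Thus branching and depth of these subexpressions are bounded in terms of $|\Gamma|$. Hence the set
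\[
A=\{a_1,\ldots,a_n\}\cup\FA(r\sigma)\cup\textstyle\bigcup_i\FA(s_i\sigma)
\]
has at most $M$ elements, where $M$ is computable from $\Gamma$.

\emph{Step 2: the symmetries required of $T$.} Replace $t_0$ in $\Gamma$ by a new variable $Y$, and add $X\doteq X$ for the expression variables of $t_0$. The new problem has no environment variables, and it is solved by $\sigma$ together with $Y\mapsto T$. By (U), this solution is $\mu\rho$ up to $\sim$, for one of finitely many computable unifiers. If $Y\mu$ is a letrec-expression, it bounds the number of bindings of $T$, and we are done.

Otherwise $Y\mu=\pi_1\cdot Z$. For a variable $X$ of $t_0$, the expression $X\mu$ does not contain $Z$, because $X\sigma$ is smaller than $T$. Let $G$ be the finite group generated by the permutations $\pi_1\pi\pi_1^{-1}$ for the constraints $Z\in\Fix(\pi)$ of the unifier. Then $g\cdot T\sim T$ for all $g\in G$. We will construct $T'=(\lr{\env'}{r\sigma})$, with a computably bounded number of bindings, such that
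\begin{equation}\label{eq:goal}
\{a_i.s_i\sigma\}_i\subseteq\env',\qquad \FA(T')\subseteq\FA(T),\qquad g\cdot T'\sim T'\ \text{ for all } g\in G.
\end{equation}
This suffices. Changing $Z\rho$ to $\pi_1^{-1}\cdot T'$ preserves the constraints of the unifier and the values of the expression variables of $t_0$. Together with $E\mapsto\env'\setminus\{a_i.s_i\sigma\}_i$ it gives a solution of the original problem.

\emph{Step 3: constructing $T'$.} The witnesses for $g\cdot T\sim T$, where $g$ ranges over $G$, form a group $H$. Start with
\[
W=\FA(r\sigma)\cup G\cdot(A\cap\FA(T)).
\]
This set is $H$-invariant and has at most $M(1+|G|)$ elements. As long as there is some $a_i\in W$ with $\FA(s_i\sigma)\not\subseteq W$, add to $W$ the set
\[
H\cdot\FA(s_i\sigma)=\textstyle\bigcup_{b\in H\cdot a_i}\FA(\env(b)).
\]
Since $H\cdot a_i\subseteq W$, this adds at most $M|W|$ atoms. It happens at most $n$ times. The final set $W$ is $H$-invariant, is contained in $\LA(\env)\cup\FA(T)$, and has at most $M(1+|G|)(M+1)^n$ elements.

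Let $K$ be the permutation group induced by $H$ on $W$, and let $D=A\setminus W$. Take atoms $[\kappa,d]$ for $\kappa\in K$ and $d\in D$, where $[\mathit{id},d]=d$ and the others are fresh. Extend the action of $K$ to them by $\kappa([\kappa',d])=[\kappa\kappa',d]$. The binders of $\env'$ are these atoms and the atoms of $W\cap\LA(\env)$, so there are at most $M\cdot|W|!+|W|$ of them. Put
\[
\env'(\kappa(a_i))=\kappa\cdot s_i\sigma\qquad(\kappa\in K,\ 1\le i\le n),
\]
and give all other binders the right-hand side $0$.

This definition is consistent up to $\sim$. If $a_i\in D$, the atom $\kappa(a_i)$ determines $\kappa$ and $i$. If $a_i\in W$, then $\FA(s_i\sigma)\subseteq W$, and so $\kappa\cdot s_i\sigma\sim\env(\kappa(a_i))$. For $a_i$ itself we choose the representative $s_i\sigma$.

Every $\kappa\in K$ is an automorphism of $\env'$ with $\kappa\cdot r\sigma\sim r\sigma$. Also $\FA(T')\subseteq W\setminus\LA(\env)\subseteq\FA(T)$. Finally, every $g\in G$ has a witness in $H$, and the induced $\kappa$ agrees with $g$ on $\FA(T')$. Thus $g\cdot T'\sim T'$, which completes \eqref{eq:goal}. \qed
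\end{proof}

The next lemma shows that without the inner variable $F$ of Theorem~\ref{thm:linear}, tracks express no more than addition and divisibility.

\begin{lemma}\label{lem:core}
Let ground environments $B,B'$, ground expressions $r,r'$, a permutation $\pi$ and a finite set $D$ of atoms be given. It is decidable whether there is a ground environment $\env$ such that $T=(\lr{B;\env}{r})$ and $T'=(\lr{B';\env}{r'})$ are well formed, $\pi\cdot T\sim T'$, and $D\cap\FA(T)=\emptyset$.
\end{lemma}
\begin{proof}
We claim that $\env$ exists iff there are a permutation $\theta$ and a finite set $\Lambda\supseteq\LA(B)$ with the following properties.
\begin{enumerate}
\item[(a)] $\theta(\Lambda)$ is the disjoint union of $\Lambda\setminus\LA(B)$ and $\LA(B')$.
\item[(b)] $\theta\cdot r\sim r'$, and $\theta^{k_a}\cdot B(a)\sim B'(\theta^{k_a}(a))$ for all $a\in\LA(B)$. Here $k_a\ge1$ is least with $\theta^{k_a}(a)\in\LA(B')$. It exists by (a), as in Lemma~\ref{lem:track}.
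\item[(c)] Call an atom $y$ \emph{admissible} if $y\in\Lambda$, or if $\theta(y)=\pi(y)$ and $y\notin D$. The atoms of $\FA(r)$ are admissible, and so are the atoms $\theta^i(x)$ for $a\in\LA(B)$, $x\in\FA(B(a))$ and $0\le i<k_a$.
\end{enumerate}
Necessity follows from Lemma~\ref{lem:track}, with a witness $\theta$ and $\Lambda=\LA(B;\env)$. For sufficiency, let $\env$ bind $\Lambda\setminus\LA(B)$, with $\env(\theta^i(a))=\theta^i\cdot B(a)$ for $0<i<k_a$, and with right-hand side $0$ elsewhere. Since $\theta$ is injective, the interior atoms of the tracks are pairwise distinct, and so are their ends. By (a) we have $|\LA(B)|=|\LA(B')|$, so every binder of $B'$ ends a track, and $\theta$ permutes the remaining binders of $\env$. Now (b) and (c) say that $\theta$ is a witness and that $D\cap\FA(T)=\emptyset$.

Let $A$ be the set of all atoms in the input. Cycles of $\theta$ that miss $A$ can be removed from $\theta$ and from $\Lambda$. Then, up to renaming of atoms outside $A$, the permutation $\theta$ is given by a permutation $\kappa$ of $A$ and numbers $g_y\ge1$ for $y\in A$: the first atom of $A$ after $y$ on its cycle is $\kappa(y)=\theta^{g_y}(y)$. Call $y,\ldots,\theta^{g_y-1}(y)$ the \emph{segment} of $y$. Condition (a) says precisely that $\Lambda$ is the union of the segments of the atoms in $\Lambda_0=\Lambda\cap A$, and that (a) holds for $\kappa$ and $\Lambda_0$.

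Guess $\kappa$, $\Lambda_0$, and for each $y$ whether $g_y=1$. This determines the admissible atoms of $A$ and the end of each track. The numbers $k_a$, the lengths of the cycles, and the forward distances $\delta(x,y)$ between atoms of $A$ on a common cycle are known sums of the unknowns $g_y$.

If $y\in A$ is admissible, then so is its whole segment. Hence (c) amounts to a check on $\FA(r)$ and to the inequalities $k_a\le\delta(x,y)$, for $x\in\FA(B(a))$ and inadmissible $y\in A$ on the cycle of $x$.

For (b), guess the images of the free atoms of $r$ under $\theta$ and of the free atoms of each $B(a)$ under $\theta^{k_a}$. They must lie in $A$, and they determine whether the $\alpha$-equivalences hold. A condition $\theta^k(x)=y$ holds iff $x$ and $y$ lie on one cycle whose length divides $k-\delta(x,y)$. So every guess leaves an existential formula in the $g_y$, which can be decided by (BL). \qed
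\end{proof}

\begin{theorem}\label{thm:three}
Unification is decidable for problems without expression variables that have at most three occurrences of environment variables.
\end{theorem}
\begin{proof}
Combine the equations into one equation $s\doteq t$ by tupling. We may assume that $t$ has at most one variable occurrence. If $s$ and $t$ share no variable, Theorem~\ref{thm:np} applies. So let $E$ occur on both sides.

Suppose that $s$ contains a further occurrence of a variable $F$, possibly $F=E$. When we count the nodes of each kind in $s\sigma$ and $t\sigma$, one copy of $E\sigma$ cancels. Hence $F\sigma$ has at most $|t|$ nodes and uses only function symbols of $t$. Up to renaming of atoms outside the problem there are finitely many such values, and we try them all. Each leaves a ground problem, or one in which $E$ is the only variable and occurs once on each side.

In the latter case, first search for solutions in which $E$ has at most $|s|+|t|$ bindings. In any other solution, consider the explicit letrec of $s\sigma$ whose environment contains $E\sigma$. It is too large to correspond to a subexpression inside $E\sigma$. It also has too many bindings to correspond to an explicit letrec of $t\sigma$ whose environment does not contain $E\sigma$. So the two letrecs that carry $E$ correspond, and so do the paths leading to them.

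Decompose the equation along these paths with the rules of \cite{SKLV} for function symbols, abstractions and letrecs, and simplify the resulting freshness constraints. All binders above the two letrecs are explicit, so there are finitely many choices. All subexpressions off the paths are ground. Each choice leaves ground conditions, one equation between permuted copies of the two letrecs, and finitely many atoms that must not be free in them. After moving the permutations in front of $E$ outside the letrecs, this is an instance of Lemma~\ref{lem:core}. \qed
\end{proof}

\begin{theorem}\label{thm:class}
Fix $k\ge0$, and consider the unification problems with at most $k$ occurrences of environment variables in total. Their solvability is decidable iff $k\le1$. For the problems among them that have no expression variables, it is decidable iff $k\le3$.
\end{theorem}
\begin{proof}
The first claim follows from Theorems~\ref{thm:one} and \ref{thm:single}(ii), and the second from Theorems~\ref{thm:three} and \ref{thm:linear}. \qed
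\end{proof}

\section{Overlaps and Confluence}

By Theorem~\ref{thm:np}, one can decide whether an arbitrary left-hand side unifies with a variable-disjoint linear one. This fails already for the non-linear pattern $\tup{X,X}$.

We let a rule $l\to r$ replace a subexpression that is $\alpha$-equivalent to some $\pi\cdot l\sigma$ by $\pi\cdot r\sigma$. Confluence refers to ground expressions modulo $\sim$. For graph rewriting, confluence of terminating systems was shown undecidable by Plump \cite{Plump}.

\begin{corollary}\label{cor:confl}
It is undecidable whether an expression with environment variables unifies with $\tup{X,X}$, where $X$ is a new variable. Confluence is undecidable for terminating systems of two rules with environment variables and constant right-hand sides.
\end{corollary}
\begin{proof}
Let $s\doteq t$ be as in Theorem~\ref{thm:linear}. It is solvable iff $\tup{s,t}\doteq\tup{X,X}$ is. For the second claim, take a new unary symbol $h$, a new constant $1$, and the rules
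\[
h~\tup{s,t}\to0,\qquad h~\tup{X,X}\to1 .
\]
Every step removes an occurrence of $h$, so the system terminates. If $\sigma$ solves $s\doteq t$, then $h~\tup{s\sigma,t\sigma}$ has the two normal forms $0$ and $1$.

If there is no solution, no expression is a redex of both rules. Steps at disjoint positions commute. A redex strictly inside another redex lies within a copy of the value of a variable, since $h$ does not occur in $s$ or $t$. After contracting it in both copies of this value, the outer expression is again a redex of the same rule, and it reduces to the same constant. So the system is locally confluent, and confluent by Newman's lemma. \qed
\end{proof}

\section{Conclusion and Future Research}

Nominal letrec unification with unrestricted environment variables is undecidable. Hence no extension of \LU\ can compute finite complete sets of unifiers for the full language, in any representation for which the existence of a ground instance is decidable. The border lies between one and two occurrences of environment variables, and between three and four if there are no expression variables.

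We have not determined the complexity of the problems in Theorems~\ref{thm:one} and \ref{thm:three}. It also remains to locate the border when solutions are required to be garbage-free, where Theorem~\ref{thm:single}(i) gives undecidability for four occurrences.

\end{document}
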